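# Black-Box Lifting and a 2.311-Budget Balanced Moulin Mechanism for Prize-Collecting Steiner Forest

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Moulin mechanisms for prize-collecting problems, in which each customer is served either by a shared solution or individually at a known penalty. Gupta, Könemann, Leonardi, Ravi and Schäfer showed how to transfer a social cost guarantee to such a problem, provided that a suitable cross-monotonic method for it has already been designed. They also gave a 3-budget balanced mechanism for prize-collecting Steiner forest.

We give a lifting theorem that constructs the method itself. It turns every cross-monotonic, $\beta$-budget balanced method for a non-decreasing cost function into a cross-monotonic, $1/(1-e^{-1/\beta})$-budget balanced method for the prize-collecting variant. A social cost guarantee that holds on every set of players increases only additively. For $\beta\ge2$, the budget balance factor is optimal among deterministic reductions that see the problem only through subexponentially many queries to the given cost shares.

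A refinement yields a deterministic polynomial-time Moulin mechanism for prize-collecting Steiner forest that is 2.311-budget balanced and $O(\log^2k)$-approximate for $k$ players. For rooted prize-collecting Steiner tree it attains the optimal budget balance factor 2.

## 1 Introduction

### 1.1 Motivation

A provider offers a service to a set $U$ of $k$ players with private valuations $v_i\ge0$. Serving a set $T$ by a common solution costs $\bar C(T)$. The provider may also serve a player $i$ separately at a publicly known *penalty* $\pi(i)\ge0$. The cost of serving $S$ is therefore
$$C(S)=\min_{T\subseteq S}\Big(\bar C(T)+\sum_{i\in S\setminus T}\pi(i)\Big).$$
We ask whether a good way of sharing $\bar C$ always yields a good way of sharing $C$.

Our main example is the *prize-collecting Steiner forest problem (PCSF)*. Player $i$ wants to connect two nodes $s_i,t_i$ of an undirected graph with non-negative edge costs, and $\bar C(T)$ is the cost of a cheapest forest connecting the pairs in $T$. If all nodes $t_i$ coincide, we obtain the rooted *prize-collecting Steiner tree problem (PCST)*.

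### 1.2 Cost-Sharing Mechanisms

Moulin [14] showed how to obtain a group-strategyproof mechanism from a cost-sharing method that is *cross-monotonic*, meaning that no share rises when further players join. Such a mechanism is judged by the fraction of the cost it recovers and, following Roughgarden and Sundararajan [16], by its social cost.

Könemann et al. [12] gave a 2-budget balanced cross-monotonic method for Steiner forest and proved that no smaller constant is possible, even for Steiner tree. Their mechanism is $O(\log^2k)$-approximate [4]. This order is optimal for Moulin mechanisms with constant budget balance, again already for Steiner tree [15].

Gupta et al. [8] studied the prize-collecting setting. Their Lifting Theorem starts from an $\alpha$-approximate Moulin mechanism for $\bar C$ and a cross-monotonic, $\beta'$-budget balanced method for $C$. If both methods grow their shares over time and agree until the first penalty is reached, the mechanism for $C$ is $(1+\alpha)\beta'$-approximate. Cross-monotonicity and budget balance have to be established anew for each problem. For PCSF they achieve $\beta'=3$, which to our knowledge is the best published factor for a Moulin mechanism. They ask whether lifting extends beyond primal-dual methods.

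### 1.3 Our Results and Techniques

Let $\rho(\beta)=1/(1-e^{-1/\beta})$, which is less than $\beta+1$. Our Lifting Theorem (Theorem 3) turns an arbitrary cross-monotonic, $\beta$-budget balanced method for a non-decreasing $\bar C$ into a cross-monotonic, $\rho(\beta)$-budget balanced method for $C$. This answers the question of [8]. We also replace the social cost bound $(1+\alpha)\beta'$ by $\alpha+\beta'$.

For PCSF the general theorem gives $\rho(2)\approx2.542$. Theorem 6 shows that, for $\beta\geq 2$, a deterministic reduction that only queries the given shares needs exponentially many queries to beat $\rho(\beta)$. Using the structure of Steiner forests, we nevertheless obtain the factor 2.311 (Theorem 4).

| problem | Gupta et al. [8] | this paper | lower bounds [12, 15] |
|---|---|---|---|
| PCSF | $(3,\ O(\log^2k))$ | $(2.311,\ O(\log^2k))$ | $(2,\ \Omega(\log^2k))$ |
| PCST | $(3,\ O(\log^2k))$ | $(2,\ O(\log^2k))$ | $(2,\ \Omega(\log^2k))$ |

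**Table 1** Budget balance and social cost guarantees of Moulin mechanisms.

We leave the underlying algorithm unchanged and average its charges over a shrinking sequence of player sets. A group of players leaves when the charges for which it alone is responsible reach a prescribed fraction of its penalty. It then pays the penalty in full. In the general theorem the fraction is one. For Steiner problems it is smaller, so that more is collected than the underlying algorithm charges. The main work is to show that the total still does not exceed the optimal cost.

### 1.4 Related Work

Threshold rounding for prize-collecting problems is due to Bienstock et al. [3]. A random threshold, suggested by Goemans (see [19]), gives the approximation factor $\rho(2)$ for PCSF [9], and Geunes et al. [6] develop a general framework of this kind. Our bound $\rho(\beta)$ is a cross-monotonic counterpart of these LP rounding results.

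The natural LP for PCSF has integrality gap at least $9/4$ [13], but Ahmadi et al. [2] found a 2-approximation algorithm. These works do not address cross-monotonicity, and our contribution concerns cost sharing rather than approximability. We borrow two ideas from [2]. The first, which builds on [9], is to assign dual growth to pairs so that few of them reach their penalties. The second is to treat moats that cut the optimum once differently from those that cut it several times.

Charging to the path of a longest pair comes from [12]. Our summability proof uses a geometric comparison in the spirit of [4] and [8, Section 7]. Our lower bound hides a random set from an oracle, as in [18].

### 1.5 Organization of the Paper

Section 2 collects definitions and tools, and Section 3 develops the lifting technique. Sections 4 and 5 treat PCSF and PCST. Section 6 proves the query lower bound.

## 2 Preliminaries

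Throughout, $\bar C$ is non-decreasing with $\bar C(\emptyset)=0$, so the same holds for $C$. Penalties are finite. For a vector $a$ we write $a(S)=\sum_{i\in S}a_i$. For a set function $g$ we write $g(X\mid Y)=g(X\cup Y)-g(Y)$. The $k$-th harmonic number is $H_k$.

### 2.1 Moulin Mechanisms

A *cost-sharing method* $\xi$ specifies shares $\xi_i(S)\ge0$ for $i\in S\subseteq U$. It is *cross-monotonic* if $\xi_i(S')\le\xi_i(S)$ whenever $i\in S\subseteq S'$. It is *$\beta$-budget balanced* for $C$ if
$$C(S)/\beta\le\sum_{i\in S}\xi_i(S)\le C(S)\qquad\text{for all }S\subseteq U.$$
The two inequalities are called *cost recovery* and *competitiveness*. Cross-monotonicity and competitiveness imply
$$\sum_{i\in T}\xi_i(S)\le C(T)\quad\text{for }T\subseteq S,\qquad\text{and in particular}\quad\xi_i(S)\le\pi(i).\tag{1}$$

The *Moulin mechanism* $M(\xi)$ starts from $U$ and repeatedly evicts a player whose bid is below his current share. The remaining players are served and pay their shares.

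**Theorem 1 ([14])** *If $\xi$ is cross-monotonic and $\beta$-budget balanced, then $M(\xi)$ is group-strategyproof and $\beta$-budget balanced.*

If every player $i$ of a set $B$ bids at least $\xi_i(B)$, then all of $B$ is served. Indeed, by cross-monotonicity no member of $B$ can be the first one evicted.

### 2.2 Social Cost Approximation

The *social cost* of $S$ is $\Pi(S)=C(S)+v(U\setminus S)$. A mechanism is *$\alpha$-approximate* if, under truthful bids, the set it serves has social cost at most $\alpha\min_S\Pi(S)$.

A method is *$\alpha$-summable* if $\sum_j\xi_{i_j}(S_j)\le\alpha C(S)$ for every set $S$ and every ordering $i_1,i_2,\dots$ of $S$, where $S_j=\{i_1,\dots,i_j\}$.

**Theorem 2 ([16])** *If $\xi$ is cross-monotonic, $\beta$-budget balanced and $\alpha$-summable, then $M(\xi)$ is $(\alpha+\beta)$-approximate.*

### 2.3 Egalitarian Shares

A *polymatroid function* on $R$ is a non-decreasing submodular function $g:2^R\to\mathbb R$ with $g(\emptyset)=0$. For such functions $g$ on $R$ and $g'$ on $R'\supseteq R$, write $g'\preceq g$ if $g'(i\mid Y)\le g(i\mid Y)$ for all $i\in R$ and $Y\subseteq R$. By telescoping, $g'(X\mid Y)\le g(X\mid Y)$ then holds for all $X,Y\subseteq R$.

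We use the egalitarian shares of [5, 11], capped by the penalties as in [8, Section 4]. Call $T\subseteq R$ *tight* if its shares sum to $g(T)$. Raise all shares from zero at unit rate, and freeze player $i$ once he lies in a tight set or his share equals $\pi(i)$. Let $\psi=\psi(g)$ be the final vector. It satisfies $\psi(T)\le g(T)$ for all $T$.

By submodularity, tight sets are closed under union. Let $Z_\lambda$ be the largest tight set at time $\lambda$. It remains tight afterwards, and
$$\psi_j\le\lambda\ \text{ for }j\in Z_\lambda,\qquad\psi_j\ge\min\{\lambda,\pi(j)\}\ \text{ for }j\notin Z_\lambda.\tag{2}$$
Part (b) of the next lemma extends the argument of [8, Lemma 8] to two different functions.

**Lemma 1**

*(a) If $g(Q\mid R\setminus Q)\le\pi(Q)$ for all $Q\subseteq R$, then the shares $\psi(g)$ sum to $g(R)$.*

*(b) If $g'\preceq g$, then $\psi_i(g')\le\psi_i(g)$ for all $i\in R$.*

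*Proof* (a) Let $Z$ be the largest tight set at the end. Then $g(R)\ge\psi(R)=g(Z)+\pi(R\setminus Z)\ge g(R)$.

(b) Use primes for the run on $g'$, and suppose that $\psi'_i>\psi_i=\lambda$. Then $\lambda<\pi(i)$, so $i$ lies in $Z=Z_\lambda$. By (2), it does not lie in $Z'=Z'_\lambda$. Let $X=Z\setminus Z'$. Every $j\in X$ satisfies $\psi_j\le\min\{\lambda,\pi(j)\}\le\psi'_j$. Since $i\in X$, we get $\psi(X)<\psi'(X)$. But the tightness of $Z'$ and $Z$ gives
$$\psi'(X)\le g'(X\mid Z')\le g'(X\mid Z\cap Z')\le g(X\mid Z\cap Z')\le\psi(X),$$
a contradiction. $\square$

## 3 Lifting Technique

**Theorem 3 (Black-Box Lifting Theorem)** *Let $\bar\xi$ be a cross-monotonic, $\beta$-budget balanced method for a non-decreasing cost function $\bar C$. For all penalties $\pi$ there is a cross-monotonic, $\rho(\beta)$-budget balanced method $\xi$ for $C$ with the following properties.*

1. *For rational data, each vector $\xi(S)$ is computable in polynomial time from at most $k$ vectors $\bar\xi(R)$.*
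2. *If $M(\bar\xi)$ is $\alpha$-approximate for $\bar C$ on every subset of the players, then $M(\xi)$ is $(\alpha+\rho(\beta))$-approximate for $C$.*

We describe the construction in the generality needed for Sections 4 and 5, and specialize it in Section 3.4.

### 3.1 The Exit Process

A *sharing system* is a family $(f_R)_{R\subseteq U}$ in which $f_R$ is a polymatroid function on $R$ and $f_{R'}\preceq f_R$ whenever $R\subseteq R'$. Fix such a system and a parameter $\gamma\in[0,1)$. Define
$$b(\theta)=1-\gamma(1-\theta)\qquad\text{for }\theta\in[0,1].$$
Then $b(\theta)>0$, $b(\theta)\ge\theta$ and $b(1)=1$.

Given $S$, the *exit process* moves $\theta$ from 0 to 1 and maintains a set $R$ of remaining players, initially $S$. Let $R_\theta$ be this set after any departure at $\theta$. The charges accumulated up to $\theta$ are described by the polymatroid function
$$g_\theta(T)=\int_0^\theta f_{R_s}(T\cap R_s)\,ds\qquad(T\subseteq S).$$
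The *slack* of a set $Q\subseteq R$ is
$$\sigma_\theta(Q)=b(\theta)\pi(Q)-g_\theta(Q\mid R\setminus Q).$$
It is submodular in $Q$, continuous in $\theta$ between departures, and initially non-negative. As long as all slacks are non-negative, the sets of slack zero are closed under union. Whenever a non-empty set has slack zero, the largest such set leaves $R$. This rule also applies at $\theta=0$ and $\theta=1$.

The cost shares are
$$\xi_i(S)=\begin{cases}\pi(i)&\text{if }i\in S\setminus R_1,\\ \psi_i(g_1|_{R_1})&\text{if }i\in R_1.\end{cases}$$
The *exit time* $x_i$ is the value of $\theta$ at which $i$ leaves, with $x_i=1$ for $i\in R_1$. Thus $R_\theta=\{i\in S:x_i>\theta\}$ for $\theta<1$.

**Lemma 2** *All slacks remain non-negative, and the following hold for every $\theta\in[0,1]$.*

*(a) $g_\theta(X\mid R_\theta\setminus X)<b(\theta)\pi(X)$ for every non-empty $X\subseteq R_\theta$.*

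*(b) If $Q$ leaves at $\theta$, then $g_\theta(X\mid R_\theta)\ge b(\theta)\pi(X)$ for all $X\subseteq Q$, with equality for $X=Q$.*

*Proof* Suppose that $Q$ leaves at $\theta$, and let $\sigma_\theta$ denote the slack just before its departure. The new slack of a non-empty set $X\subseteq R_\theta$ is $\sigma_\theta(Q\cup X)-\sigma_\theta(Q)$. This is positive by the maximality of $Q$. Between departures, slacks of non-empty sets stay positive by continuity and the departure rule. This proves non-negativity and (a). For (b), observe that
$$b(\theta)\pi(X)-g_\theta(X\mid R_\theta)=\sigma_\theta(Q)-\sigma_\theta(Q\setminus X)\le0.\qquad\square$$

Let $Q_1,\dots,Q_q$ be the sets that leave, at $\theta_1<\dots<\theta_q$, and let $L_l=R_{\theta_l}$. Put $Q_{q+1}=R_1$, $L_{q+1}=\emptyset$ and $\theta_{q+1}=1$. The value $g_\theta(Q_l\mid L_l)$ does not change after $\theta_l$. Lemma 2(b) for $l\le q$, and Lemmas 2(a) and 1(a) for $l=q+1$, therefore give
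$$b(\theta_l)\sum_{i\in Q_l}\xi_i(S)=g_1(Q_l\mid L_l)=\int_0^{\theta_l}f_{R_\theta}(Q_l\mid L_l)\,d\theta.\tag{3}$$
Summing over $l$, we obtain
$$\sum_{i\in S}b(x_i)\,\xi_i(S)=g_1(S)=\int_0^1f_{R_\theta}(R_\theta)\,d\theta.\tag{4}$$

*Remark 1* The process visits at most $k$ non-empty sets $R$. For rational data, it runs in polynomial time given evaluation oracles for the corresponding functions $f_R$. The departure times solve the triangular linear system formed by the equations $\sigma_{\theta_l}(Q_l)=0$, so they have polynomial encoding length. Between departures the slack is affine in $\theta$ and submodular in $Q$. Hence the next departure can be found exactly by binary search, submodular function minimization [17] and rational reconstruction. The vector $\psi$ is computed in the same way.

### 3.2 Cross-Monotonicity

**Lemma 3** *For every sharing system and every $\gamma\in[0,1)$, the method $\xi$ is cross-monotonic.*

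*Proof* Let $S\subseteq S'$, and use primes for the run on $S'$. We first show that $R_\theta\subseteq R'_\theta$ for all $\theta$.

Otherwise, the inclusion fails for the first time when some set $Q'$ leaves in the run on $S'$, say at $\theta$. Then $X=Q'\cap R_\theta$ is non-empty, and $R_\theta\setminus X\subseteq R'_\theta$. We obtain the contradiction
$$b(\theta)\pi(X)\le g'_\theta(X\mid R'_\theta)\le g'_\theta(X\mid R_\theta\setminus X)\le g_\theta(X\mid R_\theta\setminus X)<b(\theta)\pi(X).$$
The outer inequalities come from Lemma 2, and the second is submodularity. The third holds because $R_\theta\subseteq R_s\subseteq R'_s$, and hence $f_{R'_s}\preceq f_{R_s}$, for all $s<\theta$.

It follows that $g'_1|_{R'_1}\preceq g_1|_{R_1}$. Lemma 1(b) now gives $\xi_i(S')\le\xi_i(S)$ for $i\in R_1$. For $i\in S\setminus R_1$ we have $\xi_i(S')\le\pi(i)=\xi_i(S)$. $\square$

### 3.3 Social Cost Approximation

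We give two tools. The first does not depend on the exit process.

**Lemma 4** *Let $\xi$ be cross-monotonic and $\beta'$-budget balanced for $C$. Let $\bar\xi$ be cross-monotonic, and let $M(\bar\xi)$ be $\alpha$-approximate for $\bar C$ on every subset of the players. Suppose that $\xi(S)=\bar\xi(S)$ whenever $\bar\xi_i(S)<\pi(i)$ for all $i\in S$. Then $M(\xi)$ is $(\alpha+\beta')$-approximate.*

*Proof* Let $A$ be the set served by $M(\xi)$. Let $S^*$ have optimal social cost $\Pi^*$, and let $T^*\subseteq S^*$ attain $C(S^*)$. Every player in $A$ can afford his share, so (1) gives
$$C(A)\le\beta'\sum_{i\in A}\xi_i(A)\le\beta'\big(C(A\cap S^*)+v(A\setminus S^*)\big)\le\beta'\Pi^*.$$

As in [8], consider $L=\{i:v_i<\pi(i)\}$. By (1), no player outside $L$ is evicted. Let $B$ be the set served by $M(\bar\xi)$ when run on $L$. Then $\bar\xi_i(B)\le v_i<\pi(i)$ for all $i\in B$. Hence $\xi(B)=\bar\xi(B)$, and so $B\subseteq A$. Therefore
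$$v(U\setminus A)\le v(L\setminus B)\le\alpha\big(\bar C(T^*\cap L)+v(L\setminus T^*)\big)\le\alpha\Pi^*.$$
The last step uses $v(L\setminus T^*)\le\pi(S^*\setminus T^*)+v(U\setminus S^*)$. $\square$

If shares grow continuously from zero and the two methods agree until a penalty is reached, the agreement condition of Lemma 4 holds. For such methods, the lemma improves the bound $(1+\alpha)\beta'$ of [8, Theorem 4] to $\alpha+\beta'$.

**Lemma 5** *Let $\xi$ be defined by the exit process. Let $h$ be a polymatroid function on $T\subseteq U$ with $f_R\preceq h|_R$ for all $R\subseteq T$. Then $\sum_j\xi_{i_j}(T_j)\le H_k\,h(T)$ for every ordering of $T$.*

*Proof* For $\lambda>0$ let $J=\{i_j:\xi_{i_j}(T_j)>\lambda\}$. It suffices to show that $\lambda|J|\le h(J)$, because then the $n$-th largest term of the sum is at most $h(T)/n$.

Suppose not, and let $W$ be an inclusion-minimal minimizer of $h(X)-\lambda|X|$ over $X\subseteq J$. Then $W\ne\emptyset$. All penalties in $J$ exceed $\lambda$, so every non-empty $Q\subseteq W$ satisfies
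$$f_W(Q\mid W\setminus Q)\le h(Q\mid W\setminus Q)<\lambda|Q|<\pi(Q).\tag{5}$$
Since $\theta\le b(\theta)$, nobody leaves in the run on $W$. Thus $\xi(W)=\psi(f_W)$.

For this vector $\psi$, let $Q=W\setminus Z_\lambda$. By (2), $\lambda|Q|\le\psi(Q)\le f_W(Q\mid W\setminus Q)$. So (5) forces $Q=\emptyset$, and all shares in $\xi(W)$ are at most $\lambda$. If $i_j$ is the last player of $W$, then $W\subseteq T_j$ and $\xi_{i_j}(T_j)\le\xi_{i_j}(W)\le\lambda$. This contradicts $i_j\in J$. $\square$

### 3.4 Proof of the Lifting Theorem

*Proof (Theorem 3)* Let $f_R(T)=\sum_{i\in T}\bar\xi_i(R)$ and $\gamma=0$. This is a sharing system because $\bar\xi$ is cross-monotonic. By Lemma 3, $\xi$ is cross-monotonic. Property 1 follows from Remark 1.

Let $Y(\theta)=g_\theta(S)$. Outside finitely many points, $Y'(\theta)=\sum_{i\in R_\theta}\bar\xi_i(R_\theta)$. By (4),
$$\sum_{i\in S}\xi_i(S)=Y(1)\le\int_0^1\bar C(R_\theta)\,d\theta\le\bar C(S).$$
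Apply this bound to a set $T\subseteq S$ attaining $C(S)$. Cross-monotonicity and $\xi_i(S)\le\pi(i)$ then give $\sum_{i\in S}\xi_i(S)\le\bar C(T)+\pi(S\setminus T)=C(S)$.

For cost recovery, sum the equalities of Lemma 2(b) over the sets that have left by $\theta$. This gives $\pi(S\setminus R_\theta)=g_\theta(S)-g_\theta(R_\theta)\le Y(\theta)$. Hence
$$C(S)\le\bar C(R_\theta)+\pi(S\setminus R_\theta)\le\beta Y'(\theta)+Y(\theta).$$
Multiplying by $e^{\theta/\beta}/\beta$ and integrating from $Y(0)=0$ yields $Y(1)\ge(1-e^{-1/\beta})C(S)$.

Finally, suppose that $\bar\xi_i(S)<\pi(i)$ for all $i\in S$. Then nobody leaves, and $\xi(S)=\psi(f_S)=\bar\xi(S)$ because $f_S$ is additive. Property 2 follows from Lemma 4. $\square$

## 4 Prize-Collecting Steiner Forest Problem

Let $G=(V,E)$ be a connected graph with edge costs $c\ge0$ and shortest-path distance $d_G$. Player $i$ owns two *terminals*, located at $s_i$ and $t_i$. Several terminals may share a node.

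**Theorem 4** *PCSF has a deterministic polynomial-time Moulin mechanism that is 2.311-budget balanced and $O(\log^2k)$-approximate. Its payments cover at least a $1/2.311$ fraction of the cost of the solution it builds.*

Throughout this section $\beta=2.311$. We use only that $\beta\ge2$ and
$$\frac1\beta+\ln\frac\beta{\beta-1}\le1.\tag{6}$$
The left-hand side is decreasing in $\beta$, and equality holds at $\beta=2.3102\ldots$

### 4.1 Cost Share Definition and Construction of Solution

We recall the moat-growing algorithm of Könemann et al. [12], which builds on [1], for a player set $R$. Its time variable $\tau$ is distinct from the parameter $\theta$ of the exit process.

The terminals of player $i$ are *active* at time $\tau$ if $\tau<d_i$, where $d_i=d_G(s_i,t_i)/2$. Each edge $e$ carries a load, initially zero, and is *tight* when its load equals $c(e)$. The *moats of $R$* are the node sets of the connected components formed by the tight edges. A moat is *active* if it contains an active terminal of a player in $R$. Each active moat loads every edge leaving it at unit rate. The load of $e$ never exceeds $c(e)$.

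We use two results of [12]; see also [8, Lemmas 16 and 18] with infinite penalties.

- **(M1)** If $R\subseteq R'$, then every moat of $R$ at time $\tau$ is contained in a moat of $R'$ at time $\tau$.
- **(M2)** One can compute in polynomial time a forest $F_R$ that connects all pairs of $R$ and costs at most $2\int_0^\infty(\text{number of active moats at time }\tau)\,d\tau$.

We also need a simple observation.

- **(M3)** Two terminals of $R$ that are active at time $\tau$ and at distance at most $2\tau$ lie in the same moat at time $\tau$.

Otherwise their moats would have loaded a shortest path between them at total rate at least 2 throughout $[0,\tau]$, making all its edges tight.

For $T\subseteq R$, let $n_R^\tau(T)$ be the number of moats of $R$ at time $\tau$ that contain an active terminal of a player in $T$. Define
$$f_R(T)=\frac2\beta\int_0^\infty n_R^\tau(T)\,d\tau.$$
Our method $\xi$ is the exit process for this family with $\gamma=1/\beta$.

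For each set $R_\theta$ that occurs, we form the solution that buys $F_{R_\theta}$ and pays the penalties of $S\setminus R_\theta$. We return the cheapest of these at most $k+1$ solutions. By Remark 1, the shares and the solution are computable in polynomial time.

### 4.2 Cross-Monotonicity

**Lemma 6** *The family $(f_R)$ is a sharing system. Hence $\xi$ is cross-monotonic.*

*Proof* Each $n_R^\tau$ is a coverage function, so $f_R$ is a polymatroid function. The marginal $n_R^\tau(i\mid Y)$ counts the moats that contain an active terminal of $i$ and none of $Y$. Let $Y\cup\{i\}\subseteq R\subseteq R'$. By (M1), every such moat of $R'$ contains such a moat of $R$. Since the moats of $R'$ are disjoint, $n_{R'}^\tau(i\mid Y)\le n_R^\tau(i\mid Y)$. Integrate and apply Lemma 3. $\square$

### 4.3 Competitiveness

Let
$$m(\theta)=\frac1{b(\theta)}=\frac\beta{\beta-1+\theta}.$$
This function is decreasing, and $\theta\,m(\theta)\le1$. By (3), a group that leaves at $\theta$ pays $m(\theta)$ times its marginal charge. The next lemma balances this multiplier against the length of the interval on which the charge is collected.

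**Lemma 7** *If $\chi:[0,1)\to[0,1]$ is non-increasing, then*
$$\int_{\{\theta\,:\,\chi(\theta)>\theta\}}m(\chi(\theta))\,d\theta\le1.$$

*Proof* If the domain of integration is non-empty, it is an interval with endpoints $0$ and some $\theta^*$. For $\theta<\theta'<\theta^*$ we have $\chi(\theta)\ge\chi(\theta')>\theta'$. Hence $\chi(\theta)\ge\theta^*$ for all $\theta<\theta^*$, and the integral is at most $\theta^*m(\theta^*)\le1$. $\square$

**Lemma 8** *If a tree $F$ contains all terminals of $S$, then $\sum_{i\in S}\xi_i(S)\le c(F)$.*

*Proof* Assume $S\ne\emptyset$ and run the exit process on $S$. For a node set $A$, define
$$X_\tau(A)=\max\{x_i:\ i\in S\text{ has a terminal in }A\text{ and }\tau<d_i\},$$
where the maximum of the empty set is 0. This quantity is non-decreasing in $A$ and non-increasing in $\tau$. For $\theta<1$, a moat $M$ of $R_\theta$ at time $\tau$ is active exactly when $X_\tau(M)>\theta$. Let $\mathcal M(\theta,\tau)$ be the set of these active moats.

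A moat $M\in\mathcal M(\theta,\tau)$ is counted on the right-hand side of (3) for exactly one index $l$, namely the largest one for which $M$ contains an active terminal of $Q_l$. For this index, $\theta_l=X_\tau(M)$. Consequently
$$\beta\sum_{i\in S}\xi_i(S)=\int_0^1\!\!\int_0^\infty\sum_{M\in\mathcal M(\theta,\tau)}2\,m(X_\tau(M))\,d\tau\,d\theta.\tag{7}$$
Let $\deg(M)$ be the number of edges of $F$ with exactly one endpoint in $M$, and write $z^+=\max\{z,0\}$. Since $m(X_\tau(M))\le m(\theta)$ for an active moat,
$$2\,m(X_\tau(M))\le\deg(M)\,m(\theta)+(2-\deg(M))^+\,m(X_\tau(M)).\tag{8}$$
We bound the contributions of these two terms to (7) separately.

*The first term.* For fixed $\theta$, the integral $\int_0^\infty\sum_M\deg(M)\,d\tau$ is the total load on $F$, which is at most $c(F)$. The first term therefore contributes at most
$$c(F)\int_0^1m(\theta)\,d\theta=c(F)\,\beta\ln\frac\beta{\beta-1}.\tag{9}$$

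*The second term.* We show that it contributes at most $c(F)$. Let $w\in S$ maximize $d_w$, and let $P$ be the path in $F$ from $s_w$ to $t_w$. Then $c(P)\ge2d_w$, and no moat is active from time $d_w$ on. For $e\in F\setminus P$, let $A_e$ be the node set of the component of $F-e$ that does not contain $P$.

Every active moat $M$ meets $V(F)$. If $\deg(M)=0$, then $M$ contains both $s_w$ and $t_w$. If $\deg(M)=1$, then $M\cap V(F)$ is a component of $F-e$ for some edge $e$. In that case either $M$ contains $s_w$ or $t_w$, or else $e\notin P$ and $M\cap V(F)=A_e$. Thus
$$(2-\deg(M))^+\le\mathbf 1[s_w\in M]+\mathbf 1[t_w\in M]+\sum_{e\in F\setminus P}\mathbf 1[M\cap V(F)=A_e].\tag{10}$$

Fix $u\in\{s_w,t_w\}$ and $\tau<d_w$. Let $M_\theta$ be the moat of $R_\theta$ that contains $u$ at time $\tau$. By (M1), $M_\theta$ shrinks as $\theta$ grows, so $\chi(\theta)=X_\tau(M_\theta)$ is non-increasing. The moat $M_\theta$ is active exactly when $\chi(\theta)>\theta$. Apply Lemma 7 and integrate over $\tau<d_w$. The first two indicators in (10) then contribute at most $2d_w\le c(P)$ in total.

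Now fix $e\in F\setminus P$. Let $\tau_e(\theta)$ be the first time at which $A_e$ lies within a single moat of $R_\theta$, and let $\tau_e(\theta)=\infty$ if this never happens. By (M1), $\tau_e$ is non-decreasing in $\theta$.

Suppose that $M\in\mathcal M(\theta,\tau)$ satisfies $M\cap V(F)=A_e$. All terminals of $S$ lie on $F$, so $X_\tau(A_e)=X_\tau(M)>\theta$. Throughout $[\tau_e(\theta),\tau]$, the moat containing $A_e$ is therefore active. It is also a subset of $M$, so it loads $e$. Hence $\tau=\tau_e(\theta)+z$ for some $z\in[0,c(e)]$.

For fixed $z$, the function $\chi_z(\theta)=X_{\tau_e(\theta)+z}(A_e)$ is non-increasing, where $X_\infty=0$. By Lemma 7, the indicator of $e$ in (10) contributes at most
$$\int_0^{c(e)}\int_{\{\theta\,:\,\chi_z(\theta)>\theta\}}m(\chi_z(\theta))\,d\theta\,dz\le c(e).$$

The second term of (8) thus contributes at most $c(P)+c(F\setminus P)=c(F)$. Together with (7), (9) and (6), this gives
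$$\sum_{i\in S}\xi_i(S)\le\Big(\ln\frac\beta{\beta-1}+\frac1\beta\Big)c(F)\le c(F).\qquad\square$$

**Corollary 1** *The method $\xi$ is competitive for $C$.*

*Proof* Fix an optimal solution for $S$. A player $i$ whose penalty it pays has share at most $\pi(i)$. Partition the other players according to the tree that connects them. If $T$ is the class of a tree $F$, then Lemmas 6 and 8 give $\sum_{i\in T}\xi_i(S)\le\sum_{i\in T}\xi_i(T)\le c(F)$. Summing these bounds proves the claim. $\square$

### 4.4 Cost Recovery

**Lemma 9** *The solution returned for $S$ costs at most $\beta\sum_{i\in S}\xi_i(S)$.*

*Proof* By (M2), the solution for $R_\theta$ costs at most $\beta f_{R_\theta}(R_\theta)+\pi(S\setminus R_\theta)$. The cheapest solution costs no more than the average of this bound over $\theta\in[0,1]$. Every player with $x_i<1$ pays his penalty, so by (4) the average equals
$$\sum_{i\in S}\big(\beta\,b(x_i)+1-x_i\big)\,\xi_i(S).$$
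Since $\gamma=1/\beta$, each coefficient equals $\beta$. $\square$

### 4.5 Social Cost Approximation

**Lemma 10** *The method $\xi$ is $2H_k(1+\ln k)$-summable.*

*Proof* Let $S$ be an ordered set, and let $T\subseteq S$ attain $C(S)$. The players of $S\setminus T$ contribute at most $\pi(S\setminus T)$ to the sum that defines summability. Deleting them can only increase the other terms. By Lemma 5, it suffices to find a polymatroid function $h$ on $T$ with $f_R\preceq h|_R$ for all $R\subseteq T$ and $h(T)\le2(1+\ln k)\bar C(T)$.

For each $\tau>0$, choose a maximal set of active terminals of $T$ with pairwise distances greater than $\tau$, and call them *centers*. Assign every active terminal of $T$ to a center within distance $\tau$. This partitions the active terminals into *cells* of diameter at most $2\tau$. We make all choices greedily in a fixed order, so the partition changes only finitely often as $\tau$ grows. Let $h^\tau(X)$ be the number of cells that contain a terminal of a player in $X$, and let $h=\int_0^\infty h^\tau d\tau$. This is a polymatroid function.

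Let $Y\cup\{i\}\subseteq R\subseteq T$. By (M3), terminals of $R$ in a common cell lie in a common moat of $R$. Each moat counted by $n_R^\tau(i\mid Y)$ therefore yields its own cell counted by $h^\tau(i\mid Y)$. As $2/\beta\le1$, we get $f_R\preceq h|_R$.

It remains to bound $h(T)$. Write $D=\bar C(T)$ and regard edges as line segments. An optimal forest for $T$ contains a path of length greater than $2\tau$ from each center to the other terminal of its owner. The initial pieces of length $\tau/2$ of these paths are disjoint, so there are at most $2D/\tau$ centers. There are also at most $2k$ centers, and none once $\tau\ge D$. Hence
$$h(T)\le\int_0^D\min\{2k,\,2D/\tau\}\,d\tau=2(1+\ln k)D.\qquad\square$$

Lemma 6, Corollary 1 and Lemmas 9 and 10, combined with Theorems 1 and 2, prove Theorem 4.

## 5 Prize-Collecting Steiner Tree Problem

Suppose that $t_i=r$ for all players. The moat of the root $r$ then need not be paid for, and the exit process loses nothing in budget balance.

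**Theorem 5** *Rooted PCST has a deterministic polynomial-time Moulin mechanism that is 2-budget balanced and $O(\log^2k)$-approximate.*

*Proof* Grow moats as in Section 4.1, but keep all terminals and the root active forever. It is well known that this simulates Kruskal's algorithm on the metric closure (see [7, 10]). Two terminals share a moat at time $\tau$ exactly when they are joined by a chain of terminals with consecutive distances at most $2\tau$.

Let $f_R(T)$ be the integral over $\tau$ of the number of moats of $R$ that contain some $s_i$ with $i\in T$ but do not contain $r$. A minimum spanning tree on $r$ and the terminals of $R$ costs $2f_R(R)$. At time $\tau$, the marginal of $i$ given $Y$ is 1 if the moat of $s_i$ contains neither $r$ nor any $s_j$ with $j\in Y$, and 0 otherwise. It can only decrease when $R$ or $Y$ grows. So $(f_R)$ is a sharing system.

Let $\xi$ be the exit process with $\gamma=1/2$. It is cross-monotonic by Lemma 3, and the proof of Lemma 9 gives cost recovery with $\beta=2$.

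For competitiveness, let $F$ be a tree containing $r$ and all terminals of $S$. As in Corollary 1, it suffices to bound the total share by $c(F)$. Now $m(\theta)=2/(1+\theta)\in[1,2]$. By (3), the total share is the integral over $\theta$ and $\tau$ of $\sum_Mm(x(M))$. Here $M$ ranges over the active moats of $R_\theta$ that avoid $r$, and $x(M)$ is the largest exit time of a player $i$ with $s_i\in M$.

For $e\in F$, let $x_e$ be the largest exit time of a player whose path to $r$ in $F$ uses $e$, or 0 if there is none. The tree $F_\theta=\{e:x_e>\theta\}$ connects $R_\theta$ to $r$, so at least one of its edges leaves each such moat $M$. We claim that
$$m(x(M))\le\sum_{e\in F_\theta\text{ leaving }M}m(x_e).$$
If at least two edges leave $M$, this follows from $1\le m\le2$. If only one edge $e$ does, then the path of the player attaining $x_e$ crosses the boundary of $M$ exactly once. That player lies in $M$, so $x(M)\ge x_e$ and the claim follows.

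For each $\theta$, the load of an edge is at most its cost. Therefore
$$\sum_{i\in S}\xi_i(S)\le\int_0^1\sum_{e\in F_\theta}m(x_e)c(e)\,d\theta=\sum_{e\in F}x_e\,m(x_e)\,c(e)\le c(F).$$

Finally, take the function $h$ from Lemma 10, defined with $d_i=d_G(s_i,r)/2$. If the marginal of $i$ given $Y$ is 1 at time $\tau$, then $s_i$ is farther than $2\tau$ from $r$ and from all terminals of $Y$. So $s_i$ belongs to a cell, and this cell contains no terminal of $Y$. Thus $f_R\preceq h|_R$, and the summability bound of Lemma 10 carries over. Theorems 1 and 2 complete the proof. $\square$

## 6 Optimality of Black-Box Lifting

A *black-box lifting* is a deterministic algorithm that computes $\xi(S)$ from $U$, $\pi$, $S$ and an oracle returning vectors $\bar\xi(R)$. It has no other access to $\bar C$.

**Theorem 6** *Fix $\beta\ge2$ and $\beta'<\rho(\beta)$. Suppose that a black-box lifting yields a cross-monotonic, $\beta'$-budget balanced method for $C$ whenever $\bar\xi$ is cross-monotonic and $\beta$-budget balanced for a non-decreasing $\bar C$. Then, for infinitely many $k$, it makes $2^{\Omega(k)}$ queries on some instance with $k$ players.*

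*Proof* Fix large integers $n,K$ and a small $\delta>0$, and let $N$ tend to infinity. For $j=0,\dots,n$, create a class $U_j$ of $NK^{2(n-j)}$ players, so that $k=\Theta(N)$. Each player $i\in U_j$ has weight
$$a(i)=a_j=e^{(n-j)/(n\beta)}.$$
All weights lie in $[1,2]$. For $j<n$, a total penalty of $\beta(a_j-a_{j+1})$ is spread evenly over $U_j$. Each player of $U_n$ has penalty $\beta a_0$.

*The base instance.* Define
$$\bar\xi_i(R)=\frac{a(i)}{\max\{N,|R|\}},\qquad p(R)=\sum_{i\in R}\bar\xi_i(R),\qquad\bar C(R)=\beta\min_{R'\supseteq R}p(R').$$
The method is cross-monotonic, and $\bar C$ is non-decreasing. The non-decreasing function $t(R)=\min\{1,|R|/N\}$ satisfies $t\le p\le\beta t$. Hence $p\le\beta t\le\bar C\le\beta p$, so $\bar\xi$ is $\beta$-budget balanced.

We claim that
$$C(U)=\min_R\big(\beta p(R)+\pi(U\setminus R)\big)\ge(1-2/K)\,\beta a_0.\tag{11}$$
The bound is clear for sets $R$ that do not contain $U_n$. For any other $R$, let $j$ be the least index with $|R\cap U_j|\ge|U_j|/K$. The classes after $j$ contain at most $2|U_j|/K^2\le2|R|/K$ players. As $|R|\ge N$, this gives $p(R)\ge(1-2/K)a_j$. The classes before $j$ contribute penalties of at least $(1-1/K)\beta(a_0-a_j)$. This proves (11).

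*The hidden instances.* Choose $T$ by including each player $i$ independently with probability $1/a(i)$. Define
$$\bar\xi_i^T(R)=\frac{a(i)}{\max\{N,\ |R|,\ a(R\cap T)/(1+\delta)\}}.$$
This method is cross-monotonic, and its total $p^T$ again satisfies $t\le p^T\le\beta t$. It is therefore $\beta$-budget balanced for the non-decreasing function $\bar C^T(R)=\max_{R'\subseteq R}p^T(R')$. Moreover, $\bar C^T(T)\le1+\delta$.

For fixed $R$, the quantity $a(R\cap T)$ is a sum of $|R|$ independent variables in $[0,2]$, each of mean 1. By Hoeffding's inequality, $\bar\xi^T(R)\ne\bar\xi(R)$ with probability at most $e^{-\delta^2N/2}$.

*Bounding the shares.* Suppose that the lifting computes $y=\xi(U)$ on the base instance with at most $\delta e^{\delta^2N/2}$ queries. With probability at least $1-\delta$, it receives the same answers on the hidden instance and also outputs $y$ there. In that event, (1) gives $y(T)\le1+\delta$. In all cases, $y(T)\le C(U)\le2\beta$. Thus
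$$\sum_i\frac{y_i}{a(i)}=\mathbb E[y(T)]\le1+(1+2\beta)\delta.$$
Since $y_i\le\pi(i)$ and $a_n=1$, we also have
$$\sum_i\Big(1-\frac1{a(i)}\Big)y_i\le\beta(a_0-1)-\beta n\big(1-e^{-1/(n\beta)}\big)\le\beta(a_0-1)-1+\frac1{2n\beta}.$$
Adding these bounds and using (11), we obtain
$$\beta'\ge\frac{C(U)}{y(U)}\ge\frac{(1-2/K)\,\beta a_0}{\beta(a_0-1)+(1+2\beta)\delta+1/(2n\beta)}.$$
As $n,K\to\infty$ and $\delta\to0$, the right-hand side tends to $a_0/(a_0-1)=\rho(\beta)$. For suitable fixed $n,K,\delta$ it exceeds $\beta'$, a contradiction. $\square$

## 7 Conclusions

Every cross-monotonic, approximately budget balanced method for a non-decreasing cost function can be lifted to the prize-collecting setting, with an increase of less than one in the budget balance factor. Methods tailored to a problem can do better, as Theorems 4 and 5 and the submodular and facility location mechanisms of [8] show.

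We have not determined the optimal factor of a Moulin mechanism for PCSF, which now lies between 2 and 2.311. The loss in Lemma 8 comes from moats that keep growing after they have enclosed an entire optimal tree. In the rooted case such moats are not charged. It also remains open whether $\rho(\beta)$ can be improved in general when $\beta<2$, or when exponentially many queries are allowed.
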